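# Greedy Pursuit under Gaussian Noise: Fast Algorithms from Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many searches of a library of candidate terms are needed to minimize an $\ell_1$ penalized least squares criterion to accuracy $\epsilon$. For the worst response, order $1/\epsilon$ terms are needed, until their number is comparable to the sample size $n$. We show that Gaussian noise in the response removes this barrier for every fixed design.

For normalized terms and coefficients of $\ell_1$ norm at most $V$, a center-of-gravity form of pursuit uses an expected $O((1+D)\log(2+nV^2/\epsilon))$ searches. Here $D$ is the supremum of the degrees of freedom of the exact fit over noise levels at or above the true level $\sigma$. With $p$ terms, $D\le V\sqrt{2n\log 2p}/\sigma$, whatever the correlations and the mean. For the constrained criterion with the mean inside the constraint set, $D$ is at most twice the degrees of freedom. In that case we also give, for every finite library, a lower bound on the number of terms in an accurate fit that matches up to logarithmic factors.

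Only searches are counted. Between searches, the algorithm approximates the mean of a log-concave distribution whose dimension is at most one more than the number of selected terms.

## 1 Introduction

When a regression function is fitted from a very large library, the expensive operation is the search for the term most correlated with a residual. For a finite library this is a pass over all the variables. For sigmoids or trees it is an optimization problem of its own. We ask how many searches are needed when nothing is assumed about the correlations among the terms.

Relaxed greedy algorithms [12, 3] and their $\ell_1$ penalized version [10] attain accuracy of order $1/k$ after $k$ searches. Luo [18] extends them to likelihoods and uses the accuracy bound to derive risk bounds. He also introduces variants for least squares that are much faster on noisy, correlated data, and leaves open whether a better rate can be proved. For arbitrary responses, no method that adds one term per search improves on $1/k$ while $k\le n/2$ [11].

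Known improvements depend on the dimension or on properties of the design. Cutting plane methods [15, 20, 4] need order $n\log(1/\epsilon)$ searches. Corrective greedy methods converge geometrically on polytopes, at rates governed by facial widths or complementarity margins that can be arbitrarily small [14, 8]. Libraries of small entropy allow better polynomial rates for the orthogonal greedy algorithm [21]. Gradient methods converge geometrically down to the statistical error under restricted strong convexity [1]. Generic linear perturbations of semialgebraic problems give nearly geometric local convergence, with constants that depend on the instance [6]. Smoothed analysis [22] has been applied to the Lasso path by perturbing the design [16].

We keep the design fixed and use only the noise already present in the regression model. Our main result is that, under Gaussian noise, the dimension $n$ in the cutting plane bound can be replaced by the degrees of freedom of the estimator, maximized over larger noise levels. The rate is global and involves no condition number. For bounded $V/\sigma$, it gives order $\sqrt{n\log p}$ searches per halving of the error on any normalized design. To our knowledge, no earlier bound for arbitrary designs is both logarithmic in $1/\epsilon$ and sublinear in $n$.

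This reverses the direction of the argument in [18]. There an algorithm yields a risk bound, while here the quantities that bound the risk also bound the computation. We do not prove this rate for Luo's particular variants. Our algorithm makes the same kind of search, at a different residual.

The algorithm combines the center-of-gravity method [15, 20, 4] with annealing [13]. The analysis uses integration by parts as in Stein [23] and a convex comparison inequality of Hargé [9]. Diakonikolas and Guzmán [7] earlier related the cost of randomized smoothing to the mean width of the subgradients near an optimum, with rates polynomial in $1/\epsilon$. The new step here is Lemma 4.1, which controls every data-dependent sublibrary through a single quantity attached to the full problem.

Section 2 gives the algorithm and a bound valid for each response. Section 3 turns it into statistical statements and gives the lower bound. Proofs are collected in Section 4.

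## 2 Algorithm

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^n$ and let $\|\cdot\|_n=|\cdot|/\sqrt n$. We identify a function with its values at the design points. The library $\mathcal H$ is any compact set of vectors with $\|h\|_n\le1$. For finitely supported $\theta$, put $f_\theta=\sum_h\theta_hh$. Given $\lambda\ge0$ and $V>0$, the criterion is

$$L(\theta)=\|y-f_\theta\|_n^2+\lambda\|\theta\|_1,\qquad \|\theta\|_1\le V. \tag{1}$$

The choice $\lambda=0$ gives the constrained form. The bound $V$ is removed in Theorem 3.3. We call a feasible $\theta$ *$\epsilon$-accurate* if $L(\theta)$ is within $\epsilon$ of the minimum.

It is convenient to treat a more general problem. Let $\mathcal A$ be a nonempty compact set of *atoms* $(a,c)\in\mathbb R^n\times\mathbb R$ with $|a|\le R$, where $R>0$. We minimize

$$Q(f,c)=\tfrac12|y-f|^2+c\qquad\text{over }(f,c)\in\operatorname{conv}\mathcal A. \tag{2}$$

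Criterion (1) corresponds to the atoms $(0,0)$ and $(\pm Vh,\,n\lambda V/2)$, with $R=V\sqrt n$. Indeed $\min Q=(n/2)\min L$, and each convex combination of atoms gives a feasible $\theta$ with $(n/2)L(\theta)\le Q$. When every $c$ is zero, (2) is least squares over an arbitrary compact convex set.

A *search at $r$* returns an atom maximizing $\langle a,r\rangle-c$. For (1), this amounts to finding the term most correlated with $r$. For nonempty compact $S\subseteq\mathcal A$, define

$$\varphi_S(r)=\max_{(a,c)\in S}\{\langle a,r\rangle-c\},\qquad \operatorname{gap}(S)=\min_{\operatorname{conv}S}Q-\min_{\operatorname{conv}\mathcal A}Q .$$

For $\delta>0$, let $\nu_{S,\delta}$ be the log-concave distribution on pairs $(r,t)$ with density proportional to

$$\exp\Big\{-\frac{\frac12|y-r|^2+t}{\delta^2}\Big\}\,\mathbf 1\{t\ge\varphi_S(r)\}.$$

At its mode, $r$ is the residual of the best fit from $S$, which is where a fully corrective greedy method would search. We search at a *center* instead. This means a point such that every closed half-space containing it has probability at least $1/4$.

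**Annealed center pursuit (ACP).** The input is an integer $J\ge0$.

1. Search at $r=y$, and let $S$ consist of the atom returned.
2. For each stage $j=0,\dots,J$, set $\delta_j=2^{-j}R$ and repeat the following. Take a center $(\bar r,\bar t)$ of $\nu_{S,\delta_j}$ and search at $\bar r$. If the atom returned has $\langle a,\bar r\rangle-c>\bar t$, add it to $S$. Otherwise end the stage.
3. Return a minimizer of $Q$ over $\operatorname{conv}S$.

Centers exist and can be found without consulting the library. For a log-concave law, a half-space containing the mean has probability at least $1/e$, and a one-dimensional density of unit variance is at most $1$ [17, Section 5]. Hence any point within Mahalanobis distance $1/10$ of the mean is a center.

The part of $r$ orthogonal to the selected vectors is an independent Gaussian with known mean. So at most $|S|+1$ coordinates need to be estimated. By Markov's inequality, averaging $\lceil100(|S|+1)/\eta\rceil$ independent draws succeeds with probability at least $1-\eta$. Approximate draws are available from log-concave sampling algorithms [17]. Our theorems hold for any choice of centers, and they do not count this work or the final refit.

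To state the bound, put

$$\Phi(u)=\max_{(f,c)\in\operatorname{conv}\mathcal A}\big\{\langle u,f\rangle-\tfrac12|f|^2-c\big\}.$$

The maximizing $f$ is the exact fit $\hat f(u)$ to the response $u$. With $g$ standard normal in $\mathbb R^n$ and $y$ fixed, let

$$W(\delta)=\mathbb E_g\,\Phi(y+\delta g)-\Phi(y).$$

**Theorem 2.1.** *For every $\mathcal A$, $y$ and $J$, ACP terminates with $\operatorname{gap}(S)\le66\,nR^2\,4^{-J}$. Its number of searches $N$ satisfies*

$$N\le183(J+1)+18\sum_{j=0}^J\frac{W(10\delta_j)}{\delta_j^2}.$$

*In particular, for criterion (1) the output is $\epsilon$-accurate when*

$$J=\max\{0,\lceil\log_4(132\,nV^2/\epsilon)\rceil\}. \tag{3}$$

The ratio $2W(\delta)/\delta^2$ is an average of the divergence of $\hat f$ near $y$. It can be close to $n$ for special responses. We show next that its expectation under noise is an average of degrees of freedom.

## 3 Risk Analysis

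Suppose $y=f^*+\sigma z$, where $z$ is standard normal, $\sigma>0$, and $f^*\in\mathbb R^n$ is arbitrary. The atoms do not depend on $z$. The degrees of freedom of the exact fit at noise level $\tau$ are

$$\operatorname{df}(\tau)=\tau^{-1}\,\mathbb E\langle z,\hat f(f^*+\tau z)\rangle .$$

Thus $\operatorname{df}(\sigma)=\sum_i\operatorname{cov}(y_i,\hat f_i)/\sigma^2$. For the ordinary Lasso with columns in general position, this is the expected number of selected variables [24]. Write $D=\sup_{\tau\ge\sigma}\operatorname{df}(\tau)$.

**Theorem 3.1.** *Under the Gaussian model, for every $\mathcal A$, $f^*$, $\sigma$ and $J$,*

$$\mathbb EN\le900\,(D+1)(J+1).$$

*The quantity $D$ has the following bounds.*

*(a) For every subspace $\mathcal E\subseteq\mathbb R^n$, with orthogonal projection $\Pi$,*

$$D\le\dim\mathcal E+\frac1\sigma\,\mathbb E\max_{(a,c)\in\mathcal A}\langle a,z-\Pi z\rangle .$$

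*In particular, for (1) with a library of $p$ terms, $D\le V\sqrt{2n\log2p}/\sigma$.*

*(b) If every $c$ is zero and $f^*$ lies in the convex hull of the vectors $a$, then $D\le2\operatorname{df}(\sigma)$.*

The algorithm is not told $\sigma$, $D$ or $\mathcal E$, so it adapts to correlation in the library. For example, each of the $n$ step functions on a line is within $k^{-1/2}$ of one of $k$ equally spaced steps. Part (a) then gives $D\le k+V\sqrt{2n\log(2n)/k}/\sigma$. For fixed $V/\sigma$, the best $k$ makes this of order $(n\log n)^{1/3}$. In the setting of (b), the proof also bounds $D$ by the statistical dimension [2] of the tangent cone at $f^*$.

The degrees of freedom are also a lower bound, for each finite library separately.

**Theorem 3.2.** *Consider (1) under the Gaussian model, with $\lambda=0$, a library of $p$ terms, and $f^*=f_{\theta^*}$ for some $\|\theta^*\|_1\le V$. If an estimator $\tilde\theta$ is almost surely $\epsilon$-accurate, its number of nonzero coefficients satisfies*

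$$\mathbb E\|\tilde\theta\|_0\ge\frac{\operatorname{df}(\sigma)-n\epsilon/\sigma^2-5}{4\log2p}.$$

In this setting, suppose $\operatorname{df}(\sigma)\ge20$ and $\epsilon\le\sigma^2\operatorname{df}(\sigma)/(2n)$. Among methods that acquire one term per search, the least expected number of searches then lies between absolute constant multiples of

$$\frac{\operatorname{df}(\sigma)}{\log2p}\qquad\text{and}\qquad\operatorname{df}(\sigma)\,\log\Big(2+\frac{nV^2}{\epsilon}\Big).$$

We now remove the bound on $\|\theta\|_1$. The risk of the resulting estimator is controlled, as in [18, Chapter 2], by the index of resolvability

$$\rho=\min_\theta\big\{\|f_\theta-f^*\|_n^2+\lambda\|\theta\|_1\big\}.$$

The same index controls the computation.

**Theorem 3.3.** *Consider the Gaussian model with a library of $p$ terms. Let $0<\eta<1$ and $\lambda\ge4\sigma\sqrt{2\log(2p/\eta)/n}$, and put $d=1+n\rho/\sigma^2$. For $i=0,1,\dots$, run ACP on (1) with*

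$$V=V_i=\frac{2^i\sigma}{\sqrt{2n\log2p}}$$

*and $J$ as in (3). There is a nonrandom index $I$ with the following properties.*

*(a) Runs $0,\dots,I$ together use an expected number of searches at most $C\,d\log(2+d^2\sigma^2/\epsilon)$, where $C$ is an absolute constant.*

*(b) With probability at least $1-\eta$, the outputs of run $I$ and all later runs are within $\epsilon$ of the minimum of $L$ over all $\theta$.*

**Remark 3.4.** Some smoothness of the noise is necessary. Let $n$ be even, $h_j=\sqrt n\,e_j$, $\lambda=0$ and $V\le\sigma\sqrt n/2$. Let every $y_i$ equal $\pm\sigma$. A fit with at most $n/2$ terms and $\|\theta\|_1=v\le V$ has

$$L(\theta)\ge\sigma^2-\frac{2\sigma v}{\sqrt n}+\frac{2v^2}{n}\ge\sigma^2-\frac{2\sigma V}{\sqrt n}+\frac{2V^2}{n}.$$

The choice $\theta_j=V\operatorname{sign}(y_j)/n$ is below the last value by $V^2/n$. Take $V=\sigma=1$, $n\ge4$ and $\epsilon=1/(2n)$. Sign noise then requires more than $n/2$ terms, whereas Gaussian noise requires an expected $O(\sqrt n\log^{3/2}n)$ searches.

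**Remark 3.5.** Normality itself is not necessary. Suppose the errors are i.i.d. with a positive, absolutely continuous density $\pi$ satisfying $|\pi'/\pi|\le1/\sigma$. This includes Laplace and Student errors. For (1) with $p$ terms, the bound on $\mathbb EN$ in Theorem 3.1 still holds with $V\sqrt{2n\log2p}/\sigma$ in place of $D$. The proof is in Section 4.3.

## 4 Proofs

### 4.1 Preliminary Lemmas

Write $\varphi=\varphi_{\mathcal A}$, and define $\Phi_S$ like $\Phi$ with $S$ in place of $\mathcal A$. Since $\langle u,f\rangle-\frac12|f|^2=\min_r\{\frac12|u-r|^2+\langle r,f\rangle\}$, the minimax theorem gives

$$\Phi_S(u)=\min_r\big\{\tfrac12|u-r|^2+\varphi_S(r)\big\}. \tag{4}$$

Also $\operatorname{gap}(S)=\Phi(y)-\Phi_S(y)$. Let $r_S$ be the minimizer in (4) at $u=y$.

Thus $\Phi$ is the Moreau envelope [19] of $\varphi$. It is convex and differentiable. Its gradient $\hat f$ is monotone and $1$-Lipschitz, and

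$$\Phi(u)=\tfrac12|\hat f(u)|^2+\varphi\big(u-\hat f(u)\big). \tag{5}$$

It follows that $W$ is nondecreasing and $0\le W(\delta)\le n\delta^2/2$. The definition of $\Phi$ also gives $\Phi\le\varphi\le\Phi+R^2/2$.

We use the following result of Hargé [9]. *If $X$ has a log-concave density with respect to $N(y,\delta^2I)$, then for every convex $G$,*

$$\mathbb E\,G(X-\mathbb EX)\le\mathbb E\,G(\delta g). \tag{6}$$

Fix $y$, a nonempty compact $S\subseteq\mathcal A$, and $\delta>0$. Let $(X,T)\sim\nu_{S,\delta}$. Then $T-\varphi_S(X)$ is exponential with mean $\delta^2$. The density of $X$ is proportional to $e^{-U_S/\delta^2}$, where

$$U_S(r)=\tfrac12|y-r|^2+\varphi_S(r)-\Phi(y).$$

In particular, (6) applies to $X$. Put $m=\mathbb EX$, $\gamma=\operatorname{gap}(S)$, and

$$q=n\delta^2-\mathbb E|X-m|^2,\qquad\Delta=\tfrac12|y-m|^2+\mathbb E\varphi_S(X)-\Phi(y).$$

**Lemma 4.1.** *We have $0\le\Delta+\gamma\le q$ and $7q+\Delta\le W(10\delta)$.*

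*Proof.* Let $Y:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with bounded derivative, and abbreviate $Y(X)$ to $Y$. The density of $X$ is locally Lipschitz with Gaussian tails, so integration by parts gives

$$\delta^2(\mathbb E\operatorname{div}Y-n)=\mathbb E\langle X-y+\nabla\varphi_S(X),\,Y-X\rangle .$$

By convexity, $\langle\nabla\varphi_S(X),Y-X\rangle\le\varphi_S(Y)-\varphi_S(X)$. Moreover,

$$\mathbb E\langle X-y,Y-X\rangle=\langle m-y,\mathbb EY-m\rangle+\mathbb E\langle X-m,Y\rangle-\mathbb E|X-m|^2,$$

and the first term on the right is at most $\frac12|\mathbb EY-y|^2-\frac12|m-y|^2$. Therefore

$$\delta^2\,\mathbb E\operatorname{div}Y-\mathbb E\langle X-m,Y\rangle-q+\Delta\le\tfrac12|\mathbb EY-y|^2+\mathbb E\varphi_S(Y)-\Phi(y). \tag{7}$$

For the constant field $Y=r_S$, this reads $\Delta-q\le-\gamma$. Jensen's inequality gives $\Delta\ge U_S(m)\ge-\gamma$. This proves the first assertion.

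For the second, we take $Y$ to be an averaged residual of the *full* problem. Let $\zeta=\sqrt8\,\delta g$ be independent of $X$, and define

$$u(x)=y+8(x-m)+\zeta,\qquad Y(x)=\mathbb E_\zeta\big[u(x)-\hat f(u(x))\big].$$

This field is smooth with bounded derivative. Write $u=u(X)$. Since $\zeta$ has covariance $8\delta^2I$, Gaussian integration by parts gives

$$\delta^2\,\mathbb E\operatorname{div}Y=8n\delta^2-\mathbb E\langle\zeta,\hat f(u)\rangle .$$

By independence and monotonicity,

$$\mathbb E\langle X-m,\hat f(u)\rangle=\mathbb E\langle X-m,\hat f(u)-\hat f(y+\zeta)\rangle\ge0.$$

Hence $\mathbb E\langle X-m,Y\rangle\le8\,\mathbb E|X-m|^2$, and the left side of (7) is at least

$$7q+\Delta-\mathbb E\langle\zeta,\hat f(u)\rangle.$$

On the right side, $\mathbb EY-y=-\mathbb E\hat f(u)$ and $\varphi_S\le\varphi$. By Jensen's inequality and (5), that side is at most

$$\mathbb E\big[\tfrac12|\hat f(u)|^2+\varphi(u-\hat f(u))\big]-\Phi(y)=\mathbb E\Phi(u)-\Phi(y).$$

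Convexity gives $\Phi(u)+\langle\zeta,\hat f(u)\rangle\le\Phi(u+\zeta)$. Combining these bounds,

$$7q+\Delta\le\mathbb E\,\Phi\big(y+8(X-m)+2\zeta\big)-\Phi(y).$$

Finally, apply (6) conditionally on $\zeta$. This replaces $8(X-m)+2\zeta$ by a centered Gaussian with covariance $(64+32)\delta^2I$. The resulting bound is $W(\sqrt{96}\,\delta)\le W(10\delta)$. ∎

**Lemma 4.2.** *If a center $(\bar r,\bar t)$ of $\nu_{S,\delta}$ satisfies $\bar t\ge\varphi(\bar r)$, then $\gamma\le W(10\delta)+16\delta^2$.*

*Proof.* The vector $y-r_S$ is a subgradient of $\varphi_S$ at $r_S$. So the affine function

$$\psi(r,t)=t-\varphi_S(r_S)-\langle y-r_S,r-r_S\rangle$$

is nonnegative on the support of $\nu_{S,\delta}$. Expanding the square gives

$$\tfrac12|y-r|^2+t-\Phi_S(y)=\psi(r,t)+\tfrac12|r-r_S|^2. \tag{8}$$

At $(m,\mathbb ET)$ this becomes

$$\mathbb E\psi(X,T)+\tfrac12|m-r_S|^2=\Delta+\gamma+\delta^2.$$

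The half-space $\{\psi\ge\psi(\bar r,\bar t)\}$ has probability at least $1/4$. Markov's inequality therefore gives $\psi(\bar r,\bar t)\le4\,\mathbb E\psi(X,T)$. By (6), $X$ has variance at most $\delta^2$ in each direction. Chebyshev's inequality in the direction $\bar r-m$ then gives $|\bar r-m|^2\le4\delta^2$.

By hypothesis and (4), $\Phi(y)\le\frac12|y-\bar r|^2+\bar t$. Using (8) at the center,

$$\gamma\le\psi(\bar r,\bar t)+|m-r_S|^2+|\bar r-m|^2\le4(\Delta+\gamma)+8\delta^2 .$$

Lemma 4.1 gives $8(\Delta+\gamma)\le7q+\Delta+\gamma\le W(10\delta)+\gamma$. Substituting, we get $\gamma\le\frac12W(10\delta)+\frac12\gamma+8\delta^2$, as required. ∎

### 4.2 Proof of Theorem 2.1

Define

$$A_S(\delta)=-\log\Big\{(2\pi\delta^2)^{-n/2}\int e^{-U_S(r)/\delta^2}dr\Big\}=-\log\mathbb E\exp\Big\{-\frac{\varphi_S(y+\delta g)-\Phi(y)}{\delta^2}\Big\}.$$

Our potential is $B(S,\delta)=A_{\mathcal A}(\delta)-A_S(\delta)$. It is finite, and it is nonnegative because $\varphi_S\le\varphi$. Put $w_j=W(10\delta_j)/\delta_j^2$.

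*Initial value.* Jensen's inequality and $\varphi\le\Phi+R^2/2$ give $A_{\mathcal A}(R)\le W(R)/R^2+\frac12$. The first atom $(a,c)$ has $\langle a,y\rangle-c=\varphi(y)$. So for the initial $S$,

$$A_S(R)=\frac{\varphi(y)-\Phi(y)-\frac12|a|^2}{R^2}\ge-\frac12 .$$

Thus $B$ starts at no more than $1+w_0$.

*Adding an atom.* Let $S'=S\cup\{(a,c)\}$, where $\langle a,\bar r\rangle-c>\bar t$. Integrating out $t$ shows that

$$\nu_{S,\delta}\{t\ge\varphi_{S'}(r)\}=\exp\{A_S(\delta)-A_{S'}(\delta)\}.$$

This event is disjoint from the half-space $\{t-\langle a,r\rangle\le\bar t-\langle a,\bar r\rangle\}$, which contains the center. Its probability is therefore at most $3/4$, and $B$ falls by at least $\log(4/3)$. In particular, every stage ends.

*Halving $\delta$.* At the end of stage $j$ we have $\bar t\ge\varphi(\bar r)$. Lemma 4.2 gives

$$\gamma=\operatorname{gap}(S)\le(w_j+16)\,\delta_j^2. \tag{9}$$

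Let $s\in[\delta_j/2,\delta_j]$, and let $X$, $q$ and $\Delta$ now refer to $\nu_{S,s}$. Differentiating under the integral,

$$A_S'(s)=\frac ns-\frac{2\,\mathbb EU_S(X)}{s^3}=\frac{q-2\Delta}{s^3}.$$

By Lemma 4.1 and (9),

$$q-2\Delta\le\frac{W(10s)-15\Delta}{7}\le\frac{W(10\delta_j)+15\gamma}{7}\le\frac{(16w_j+240)\,\delta_j^2}{7}.$$

The same derivative formula holds for the full set $\mathcal A$, whose gap is zero. For that set, Lemma 4.1 gives $0\le\Delta\le q$ and $8\Delta\le W(10s)$. Hence

$$-s^3A_{\mathcal A}'(s)=2\Delta-q\le\Delta\le w_j\delta_j^2/8.$$

Since $\int_{\delta_j/2}^{\delta_j}s^{-3}ds=3/(2\delta_j^2)$, we obtain

$$B(S,\delta_j/2)-B(S,\delta_j)\le\frac32\Big(\frac{16w_j+240}{7}+\frac{w_j}{8}\Big)\le4w_j+52 .$$

*Counting.* The potential stays nonnegative, and $1/\log(4/3)<3.5$. So the number of atoms added in step 2 is at most

$$3.5\Big\{1+w_0+\sum_{j<J}(4w_j+52)\Big\}.$$

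There is also one initial search and one final search in each stage. Summing gives $N\le183(J+1)+18\sum_{j\le J}w_j$.

Finally $w_J\le50n$, so (9) gives $\operatorname{gap}(S)\le66n\delta_J^2$. For (1), the excess in $L$ is at most $2/n$ times this, which is $132\,nV^24^{-J}$. ∎

### 4.3 Proof of Theorem 3.1

Let $F(\tau)=\mathbb E\Phi(f^*+\tau z)$. Since $\nabla\Phi=\hat f$ is bounded, $F'(\tau)=\tau\operatorname{df}(\tau)$. Averaging over the response gives

$$\mathbb E\,W(s)=F\big(\sqrt{\sigma^2+s^2}\big)-F(\sigma)=\int_\sigma^{\sqrt{\sigma^2+s^2}}\tau\operatorname{df}(\tau)\,d\tau\le\frac{Ds^2}{2}.$$

Hence $\mathbb Ew_j\le50D$, and Theorem 2.1 gives $\mathbb EN\le(183+900D)(J+1)$.

*Part (a).* Put $z'=z-\Pi z$, which is independent of $\Pi z$. Since $\hat f$ is $1$-Lipschitz,

$$\mathbb E\langle\Pi z,\hat f(f^*+\tau z)\rangle=\mathbb E\langle\Pi z,\hat f(f^*+\tau z)-\hat f(f^*+\tau z')\rangle\le\tau\dim\mathcal E .$$

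Since $\hat f$ is a convex combination of the vectors $a$, we also have $\langle z',\hat f\rangle\le\max_a\langle a,z'\rangle$. This maximum has nonnegative expectation. Adding the two bounds and dividing by $\tau\ge\sigma$ proves the first claim. For the second, take $\mathcal E=\{0\}$ and use $\mathbb E\max_h|\langle h,z\rangle|\le\sqrt{2n\log2p}$.

*Part (b).* Let $K$ be the convex hull of the vectors $a$. We use a functional familiar from risk analysis under convex constraints [5]:

$$\Psi(\tau)=\mathbb E\max_{v\in(K-f^*)/\tau}\big\{\langle z,v\rangle-\tfrac12|v|^2\big\}.$$

The set $K-f^*$ is convex and contains $0$, so $\Psi$ is nonincreasing. The maximizer is $\hat v=(\hat f(f^*+\tau z)-f^*)/\tau$, and $\mathbb E\langle z,\hat v\rangle=\operatorname{df}(\tau)$. Since $\hat v$ is the projection of $z$ on a convex set containing $0$, we have $|\hat v|^2\le\langle z,\hat v\rangle$. Therefore

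$$\tfrac12\operatorname{df}(\tau)\le\Psi(\tau)\le\operatorname{df}(\tau). \tag{10}$$

For $\tau\ge\sigma$ it follows that $\operatorname{df}(\tau)\le2\Psi(\sigma)\le2\operatorname{df}(\sigma)$. Enlarging $(K-f^*)/\sigma$ to the tangent cone bounds $2\Psi(\sigma)$ by the statistical dimension of that cone. ∎

*Proof of Remark 3.5.* Gaussian integration by parts in $g$ gives

$$W(s)=\int_0^s\tau\,\mathbb E_g\operatorname{div}\hat f(y+\tau g)\,d\tau.$$

Let $\xi_i=-(\pi'/\pi)(y_i-f^*_i)$. These variables are independent, centered, and bounded by $1/\sigma$. Since $\hat f$ is bounded and Lipschitz, integration by parts in $y$ gives

$$\mathbb E\operatorname{div}\hat f(y+\tau g)=\mathbb E\langle\xi,\hat f(y+\tau g)\rangle\le V\,\mathbb E\max_h|\langle h,\xi\rangle|.$$

By Hoeffding's lemma, the right side is at most $V\sqrt{2n\log2p}/\sigma$. Now apply Theorem 2.1 as before. ∎

### 4.4 Proof of Theorem 3.2

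For $\mathcal T\subseteq\mathcal H$, let $\Pi_{\mathcal T}$ be the projection on the span of $\mathcal T\cup\{f^*\}$. Let $\tilde{\mathcal T}$ be the support of $\tilde\theta$, and put $\tilde v=(f_{\tilde\theta}-f^*)/\sigma$.

Accuracy $\epsilon$ means that $\tilde v$ attains the maximum inside $\Psi(\sigma)$ to within $n\epsilon/(2\sigma^2)$. Also $\langle z,\tilde v\rangle-\frac12|\tilde v|^2\le\frac12|\Pi_{\tilde{\mathcal T}}z|^2$. By (10),

$$\operatorname{df}(\sigma)\le\frac{n\epsilon}{\sigma^2}+\mathbb E|\Pi_{\tilde{\mathcal T}}z|^2 .$$

For a fixed $\mathcal T$ of size $k$, the chi-square moment generating function gives $\mathbb E\exp(|\Pi_{\mathcal T}z|^2/4)\le2^{(k+1)/2}$. Hence

$$\mathbb E\max_{\mathcal T}\exp\Big\{\tfrac14|\Pi_{\mathcal T}z|^2-|\mathcal T|\log2p\Big\}\le\sum_k\binom pk\frac{2^{(k+1)/2}}{(2p)^k}\le\sqrt2\,e^{1/\sqrt2}<3 .$$

Jensen's inequality now gives $\mathbb E|\Pi_{\tilde{\mathcal T}}z|^2\le4\log(2p)\,\mathbb E|\tilde{\mathcal T}|+4\log3$. Since $4\log3<5$, the theorem follows. ∎

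### 4.5 Proof of Theorem 3.3

Let $I$ be the least $i\ge0$ with $V_i\ge3\rho/\lambda$. The lower bound on $\lambda$ gives

$$2^I\le\max\Big\{1,\frac{6\rho\sqrt{2n\log2p}}{\lambda\sigma}\Big\}\le\frac32\,d .$$

By Theorem 3.1(a), run $i$ has $D\le2^i$. For $i\le I$ we also have $nV_i^2\le2d^2\sigma^2$. Summing the bounds of Theorem 3.1 over $i\le I$ proves (a).

By a union bound, with probability at least $1-\eta$ we have $(2\sigma/n)|\langle h,z\rangle|\le\lambda/2$ for every $h$. Let $\hat\theta$ minimize $L$ over all $\theta$, and let $\theta^\circ$ attain $\rho$. On this event, $L(\hat\theta)\le L(\theta^\circ)$ implies

$$\|f_{\hat\theta}-f^*\|_n^2+\frac\lambda2\|\hat\theta\|_1\le\|f_{\theta^\circ}-f^*\|_n^2+\frac{3\lambda}2\|\theta^\circ\|_1\le\frac32\rho .$$

Thus $\|\hat\theta\|_1\le3\rho/\lambda\le V_I$. For every $i\ge I$, the minimum in (1) is then the unrestricted minimum, and Theorem 2.1 gives (b). ∎

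## 5 Summary

Under Gaussian noise and for any fixed design, annealed center pursuit minimizes the $\ell_1$ penalized least squares criterion with an expected number of searches logarithmic in the accuracy. The multiplier is the degrees of freedom of the fit, maximized over noise levels at or above the true one. For a correctly specified constrained model with a finite library, this count is optimal up to logarithmic factors at accuracies finer than $\sigma^2\operatorname{df}(\sigma)/(2n)$. For a finite library with the usual choice of penalty, the multiplier is at most of order $1+n\rho/\sigma^2$, where $\rho$ is the index of resolvability.

The constants are large and the inner steps require sampling, so we make no claim about practical running time. Logistic and log-density models are not covered, and Remark 3.4 shows that discrete data can behave differently. Whether a simpler pursuit attains the same rate remains open.

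## Bibliography

[1] Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Annals of Statistics* 40, 2452–2482.

[2] Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3, 224–294.

[3] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

[4] Bertsimas, D. and Vempala, S. (2004). Solving convex programs by random walks. *Journal of the ACM* 51, 540–556.

[5] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42, 2340–2381.

[6] Davis, D. and Jiang, L. (2022). A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

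[7] Diakonikolas, J. and Guzmán, C. (2024). Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317.

[8] Garber, D. (2020). Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity. *Advances in Neural Information Processing Systems* 33.

[9] Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields* 130, 415–440.

[10] Huang, C., Cheang, G., and Barron, A. R. (2008). Risk of penalized least squares, greedy selection and $\ell_1$ penalization for flexible function libraries. Manuscript, Yale University.

[11] Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of the 30th International Conference on Machine Learning*, 427–435.

[12] Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics* 20, 608–613.

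[13] Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research* 31, 253–266.

[14] Lacoste-Julien, S. and Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. *Advances in Neural Information Processing Systems* 28.

[15] Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady* 6, 286–290.

[16] Li, Y. and Singer, Y. (2018). The well tempered Lasso. arXiv:1806.03190.

[17] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30, 307–358.

[18] Luo, X. (2009). *Penalized Likelihoods: Fast Algorithms and Risk Bounds*. Ph.D. dissertation, Yale University.

[19] Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93, 273–299.

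[20] Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *Journal of the ACM* 12, 395–398.

[21] Siegel, J. W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory* 68, 3354–3361.

[22] Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 385–463.

[23] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

[24] Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40, 1198–1232.
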